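# On the Limits of Linear Discriminant Analysis by Least Squares with Fewer Than c − 1 Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) with $c$ classes has the same solution subspace as least squares (LS) with $N=c-1$ suitable responses. We determine what fraction of the optimal $p$-dimensional Fisher criterion fewer responses can guarantee, in expectation and on worst-case data. We consider randomized procedures that see only the class sizes, the class means, and exact LS solutions for class-constant responses, and that return a subspace of the span of these solutions.

With $m\ge p$ responses fixed in advance, the optimal fraction is $2\sqrt{m/N}/(1+\sqrt{m/N})$, up to an additive $(p+1)/(N-p)$. With exactly $p$ responses chosen adaptively in $q$ rounds, and with $\ell=\ln(N/p)$ large, it is within an absolute constant factor of

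$$2\min\{(p/N)^{1/(2q)},\ \ln\ell/\ell\}.$$

As $\ell\to\infty$, this expression is asymptotically exact for $q=1$, and also when both $q$ and $p/\min\{q,\ell/\ln\ell\}$ tend to infinity. Finally, keeping the best $p$ columns of the full LS solution with orthonormal responses guarantees $(2+o(1))\sqrt{p/N}$ as $p/N\to0$, and no more.

## Introduction

When there are many classes, one often wants far fewer discriminant directions than the $c-1$ that LDA can provide. Reductions of LDA to LS do not exploit this. They first solve at least $c-1$ regressions and only then reduce the dimension to the target $p$.

Such reductions go back to optimal scoring (Hastie, Tibshirani, and Buja 1994) and were developed by Ye (2007), Sun, Ceran, and Ye (2010), and Zhang et al. (2010). Lee and Kim (2015) characterized the dependent variable matrices for which the reduction is always exact: they are the matrices $ZL$, where $L$ is the label matrix and $Z$ has centered rank $c-1$. They also noted that the first $p$ columns of the LS solution do not solve the $p$-dimensional problem, and therefore used a second, eigenvalue stage. Their results leave open how much is lost when the rank condition is violated or the second stage is omitted.

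In this paper, we answer both questions with matching bounds.

- **The rank condition can be relaxed only by a constant factor** if the responses are fixed in advance. To guarantee 90% of the criterion, one needs more than two thirds of the $c-1$ regressions, even for $p=1$ (Theorem 1).
- **Column selection cannot replace the second stage** for orthonormal responses. When $p/N\to0$, the best $p$ columns, chosen with full knowledge of the data, have asymptotically the same guarantee as $p$ random responses (Theorem 2).
- **Adaptivity helps, but it saturates.** With exactly $p$ regressions and small $p/N$, $q$ rounds turn the square root of $p/N$ into its $2q$-th root, up to constant factors. The improvement stops at about $\ell/(2\ln\ell)$ rounds, at a fraction of order $\ln\ell/\ell$ (Theorem 3).

The closest earlier work is in randomized linear algebra, since a regression acts as a matrix–vector product in the space of class codes. Witten and Candès (2015) and Epperly and Webber (2026) gave sharp analyses of one-round sketches using spectra with two levels, as we do. They bound the residual relative to the optimal residual, which does not determine the retained fraction. The same is true of the column selection bounds of Deshpande et al. (2006) and Guruswami and Sinop (2012), whose tools we use in Theorem 2.

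For adaptive methods, Kuczyński and Woźniakowski (1992) and Urschel (2021) analyzed the Lanczos method for extreme eigenvalues. The rank-$p$ guarantees of Musco and Musco (2015) and Meyer, Musco, and Musco (2024) require more than $p$ products. Zhang et al. (2026) determined the number of products needed for accurate Schatten-norm approximation up to logarithmic factors.

Simchowitz, El Alaoui, and Recht (2018) proved that accurate rank-$p$ principal component analysis needs $\Omega(p\log N/\sqrt{\mathrm{gap}})$ products when $N\ge\mathrm{poly}(p,1/\mathrm{gap})$. They also gave variants for large gaps and for batched rank-one queries. Our adaptive impossibility proof follows their plan of planting a spike and tracking a determinant of overlaps. What we add is the exact exponent $1/(2q)$, the leading constant, validity for all small $p/N$, and a matching guarantee for every spectrum with only $p$ products.

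## Background

### Notation

Let $X_C\in\mathbb R^{d\times n}$ be the centered data matrix, and let $S_T$ and $S_B$ be the total and between-class scatter matrices. For a regularization parameter $\gamma\ge0$, put $S=S_T+\gamma I$. We assume that $S\succ0$, $S_B\neq0$, and $1\le p\le m<N$.

Table 1: Notation.

| Symbol | Description |
|---|---|
| $N$, $p$ | $c-1$; target dimension |
| $m$, $q$ | Number of regressions; number of rounds |
| $P_V$ | Orthogonal projector onto $V$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $\Vert\cdot\Vert_{(p)}$ | Sum of the $p$ largest eigenvalues |
| $\mathcal K_j(R,\mathcal W)$ | $\mathcal W+R\mathcal W+\dots+R^{j-1}\mathcal W$ |

We use three standard Gaussian estimates. First, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ are at most $\sqrt a+\sqrt b+u$ and at least $\sqrt a-\sqrt b-u$. Each bound holds with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek 2001). Second, its squared operator norm has mean at most $(\sqrt a+\sqrt b)^2+1$. Third, the Chernoff bound gives $\Pr(\chi_r^2\le u)\le\sqrt{eu/r}$.

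### Linear Discriminant Analysis

Let the rows of $Y_B\in\mathbb R^{N\times n}$ be an orthonormal basis of the centered vectors that are constant on each class, as in Lee and Kim (2015). Define

$$B=X_CY_B^T,\qquad A=S^{-1/2}B,\qquad H=A^TA,\qquad T=AA^T .$$

The matrix $B$ is determined by the class sizes and means, and $S_B=BB^T$. The Fisher criterion of $W$ depends only on its range:

$$\operatorname{tr}\big((W^TSW)^{-1}W^TS_BW\big)=\operatorname{tr}(TP_F),\qquad F=\operatorname{ran}(S^{1/2}W).$$

Its maximum over subspaces of dimension at most $p$ is $\|H\|_{(p)}=\lambda_1+\dots+\lambda_p$, where $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $H$.

### Least Squares

Up to an irrelevant constant, every class-constant response is $Y_B^Tz$ for some *code* $z\in\mathbb R^N$. Its regularized LS solution is $w(z)=S^{-1}Bz$. Hence $S^{1/2}w(z)=Az$ and $B^Tw(z)=Hz$.

Suppose that the codes span $V$, and put $H\langle V\rangle=A^TP_{AV}A$. Within the span of the solutions, the best subspace of dimension at most $p$ has criterion $\|H\langle V\rangle\|_{(p)}$. This subspace is what the second stage computes. We call $\|H\langle V\rangle\|_{(p)}/\|H\|_{(p)}$ the *retained fraction*. The identity

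$$x^TH\langle V\rangle x=\max_{z\in V}\,(2z^THx-z^THz)\tag{1}$$

shows that $H\langle V\rangle$ depends only on $H$ and $V$, and is matrix convex in $H$.

A *procedure* knows $\gamma$, the class sizes, and the class means. It submits $m$ codes in at most $q$ rounds. The codes in a round may depend on private randomness and on the solutions from earlier rounds. Let $\rho(N,p,m,q)$ be the supremum, over procedures, of the infimum, over data sets, of the expected retained fraction. When $m=p$, no second stage is needed, and the output is the LS solution subspace itself.

## Theoretical Analysis

### Realizable Instances

The following lemma lets us specify difficult data through $H$.

**Lemma 1.** *Fix $\gamma\ge0$. Every $N\times N$ matrix $0\prec H\preceq I/2$ arises from a data set whose class sizes and means do not depend on $H$, and for which $w(z)=Hz/\sqrt{1+\gamma}$.*

*Proof.* Take $d=N$ and $2N$ points per class. Let $\beta=\sqrt{1+\gamma}$ and $D=\beta^2(H^{-1}-I)-\gamma I\succeq I$. Set $X_C=\beta Y_B+E$, where, within each class, the columns of $E$ are the columns of $(D/2c)^{1/2}$ and their negatives.

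Then $EY_B^T=0$ and $EE^T=D$. Therefore $B=\beta I$ and $S=\beta^2H^{-1}$, which gives both claims. □

Randomness is necessary. Given a deterministic procedure, let $u$ be a unit vector orthogonal to the codes it submits when $H=\varepsilon I/2$. It submits the same codes when $H=(\varepsilon I+(1-\varepsilon)uu^T)/2$, and then retains at most $p\varepsilon$.

### Responses Fixed in Advance

For $0<s\le1$, define the increasing concave function

$$f_s(x)=s+\frac{(1-s)x}{s+(1-s)x},\qquad 0\le x\le1 .$$

For $s=\sqrt t/(1+\sqrt t)$, substitution gives $f_s(t)=2\sqrt t/(1+\sqrt t)$.

**Lemma 2.** *Let $H=P+s(I-P)$, where $P$ is an orthogonal projector of rank $p$, and let $\dim V=m$. If $t_1,\dots,t_p$ are the eigenvalues of $PP_VP$ on $\operatorname{ran}P$, then*

$$\frac{\|H\langle V\rangle\|_{(p)}}{\|H\|_{(p)}}=\frac1p\sum_i f_s(t_i)\le f_s\Big(\frac{\operatorname{tr}(PP_V)}p\Big).$$

*Proof.* Let $\Omega$ be an orthonormal basis of $V$. The nonzero eigenvalues of $H\langle V\rangle$ are those of $(\Omega^TH\Omega)^{-1}\Omega^TH^2\Omega$. Both factors are functions of $\Omega^TP\Omega$, whose eigenvalues are the $t_i$ and $m-p$ zeros. An eigenvalue $x$ contributes $(s^2+(1-s^2)x)/(s+(1-s)x)=f_s(x)$. The inequality is Jensen's. □

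**Theorem 1.** *For $1\le p\le m<N$ and $t=m/N$,*

$$\frac{2\sqrt t}{1+\sqrt t}-\frac{p+1}{N-p}\ \le\ \rho(N,p,m,1)\ \le\ \frac{2\sqrt t}{1+\sqrt t}.$$

*A uniformly random $m$-dimensional space of codes achieves the left-hand bound.*

*Proof.* For the right-hand bound, apply Lemma 1 to $H=(P+s(I-P))/2$, with $P$ uniformly random and $s=\sqrt t/(1+\sqrt t)$. The code space $V$ is independent of $P$, and we may enlarge it to dimension $m$. Thus $\mathbb E\operatorname{tr}(PP_V)=pt$. Lemma 2 and Jensen's inequality bound the expected fraction by $f_s(t)$.

For the left-hand bound, let $V$ be uniformly random. By (1), $\mathbb E\|H\langle V\rangle\|_{(p)}$ is a convex, orthogonally invariant function of $H$. Average $H$ over rotations of the span of its first $p$ eigenvectors and of the orthogonal complement. This preserves $\|H\|_{(p)}$ and cannot increase the function. After scaling, we may therefore assume $H=P+s(I-P)$. If $s=0$, the fraction is almost surely one, so let $s>0$.

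Let $x$ be a uniformly chosen one of the $t_i$. Then $\mathbb Ex=t$. A diagonal entry of $P_V$ has distribution $\mathrm{Beta}(m/2,(N-m)/2)$. Together with $P_V^2=P_V$, this gives

$$t':=\frac{\mathbb Ex^2}{t}=\frac{m+2}{N+2}+\frac{(p-1)(N-m)}{(N+2)(N-1)}.$$

Consequently,

$$1-t'=\frac{(N-m)(N-p)}{(N+2)(N-1)}\ge(1-t)\frac{N-p}{N+1}.$$

Put $u=s+(1-s)t'$. By the Cauchy–Schwarz inequality, $\mathbb E[x/(s+(1-s)x)]\ge t/u$. Hence

$$\mathbb Ef_s(x)\ge s+\frac{(1-s)t}{u}=\frac{u+t/u-t-t'}{1-t'}\ge1-\frac{(1-\sqrt t)^2}{1-t'}\ge1-\frac{1-\sqrt t}{1+\sqrt t}\cdot\frac{N+1}{N-p}.$$

The last expression is at least the claimed bound. □

A guarantee of $\rho$ in one round therefore requires $m\ge(\rho/(2-\rho))^2N$. For $\rho=0.9$, this means $m>0.669\,(c-1)$, whatever the target dimension.

### Choosing p Columns of the Full Solution

Suppose that all $N$ regressions have been solved, with codes forming an orthonormal basis. The matrix $Y_B$ is one example. More generally, this covers every matrix with $c-1$ rows that satisfies the hypothesis of Theorem 4 of Lee and Kim (2015).

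**Theorem 2.** *Fix an orthonormal basis of codes, and let $t=p/N$. For each data set, keep the $p$ columns of the LS solution whose span has the largest Fisher criterion. The infimum of the retained fraction over data sets lies between*

$$2\sqrt t\,(1-3\sqrt t)\qquad\text{and}\qquad\frac{2\sqrt t}{1+\sqrt t}.$$

*Proof.* Work in the given basis. By the Schur–Horn theorem, there is a rank-$p$ orthogonal projector $P$ with all diagonal entries equal to $t$. Every set of $p$ codes then has $\operatorname{tr}(PP_V)=pt$. Lemmas 1 and 2 give the upper bound.

For the lower bound, we may assume $t<1/9$. We may also assume $\operatorname{rank}H>p$, since otherwise some $p$ columns retain everything. Let $e_j$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $H$.

If $p$ coordinates are sampled with probability proportional to their principal minor, then $\mathbb E\operatorname{tr}(H-H\langle V\rangle)=(p+1)e_{p+1}/e_p$ (Deshpande et al. 2006). The best columns therefore have criterion at least

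$$\psi=e_1-(p+1)e_{p+1}/e_p.$$

The ratio $e_{p+1}/e_p$ is concave on the positive orthant (Marcus and Lopes 1957). Averaging the first $p$ eigenvalues, and separately the remaining ones, thus cannot increase $\psi$. So assume that they equal $1$ and $s\in(0,1]$, respectively.

Draw a $p$-subset $I$ of eigenvalue indices with probability proportional to $\prod_{i\in I}\lambda_i$. Then $\psi=\mathbb E\sum_{i\in I}\lambda_i$. The number $M$ of indices in $I$ that are at most $p$ satisfies

$$\Pr(M=j)\propto\binom pj\binom{N-p}{p-j}s^{p-j}.$$

Comparing consecutive probabilities gives $s\,\mathbb E[M(N-2p+M)]=\mathbb E(p-M)^2$. With $x=\mathbb EM/p$, it follows that $sx\ge t(1-x)^2$. Therefore

$$\psi/p=x+(1-x)s\ge\max\{x,\ 2\sqrt t\,(1-x)^{3/2}\}.$$

Use the first term if $x\ge2\sqrt t$, and the second otherwise. □

### Limits of Adaptive Responses

From now on, $m=p$, $t=p/N$, and $\ell=\ln(1/t)$. The next proof exposes Gaussian randomness one query at a time, a technique used by Simchowitz, El Alaoui, and Recht (2018) and Braverman et al. (2020). The reduction of adaptive queries to previous answers and fresh random directions is in the spirit of Chewi et al. (2024).

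**Proposition 1.** *As $t\to0$, uniformly over $1\le q\le p$,*

$$\rho(N,p,p,q)\le(2+o(1))\frac{\ln\ell}{\ell}.$$

*If $t^{1/(2q)}\le\ln\ell/\ell$, then also*

$$\rho(N,p,p,q)\le(1+o(1))\,(\sqrt2+9/q)^2\,q^{1/q}\,t^{1/(2q)}.$$

*Proof.*

**The instance.** Let $U$ consist of the first $p$ columns of $I_N$. Let $G$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $O$ be an independent uniformly random orthogonal matrix. For a parameter $\mu\to\infty$ chosen below, set

$$K=G+\mu UU^T,\qquad H=\frac{O^TK^TKO}{2(\mu+3)^2}.$$

Except with probability $e^{-N/2}$, we have $\|G\|\le3$. On that event, Lemma 1 applies almost surely, and $K$ has $p$ singular values at least $\mu-3$. Extend the procedure arbitrarily to answers that no data set produces.

Fix the procedure's private randomness. We may assume that its codes $z_1,\dots,z_p$ are orthonormal, since orthogonalizing them and replacing redundant codes loses nothing. Put

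$$v_i=Oz_i,\qquad V_i=\operatorname{span}(v_1,\dots,v_i),\qquad F_i=KV_i,\qquad Q_i=U^TP_{F_i}U.$$

Let $f_1,\dots,f_p$ be the Gram–Schmidt basis of $Kv_1,\dots,Kv_p$. When $\|G\|\le3$, the retained fraction is at most

$$\frac{\|P_{F_p}K\|_F^2}{p(\mu-3)^2}\le\frac{\big(\|P_{F_p}G\|_F+\mu\sqrt{\operatorname{tr}Q_p}\big)^2}{p(\mu-3)^2}.\tag{2}$$

**A coupling.** In each round, expose the randomness in this order:

1. Reveal $v_i$ for every code in the round.
2. For each such $i$ in turn, reveal $Gv_i$ and then $G^Tf_i$.
3. Reveal $O^TK^Tf_i$ for each such $i$.

This information determines the answers given to the procedure. Each step reveals the image of a known vector. By induction, $O$ remains conditionally uniform among the extensions of its exposed part. Independently, the block of $G$ orthogonal to its exposed row and column directions remains Gaussian with the original variance.

Completing projected Gaussian vectors with independent randomness, we obtain independent $\mathcal N(0,I/N)$ vectors $g_i,g_i',g_i''$ with the following properties:

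- $Gv_i-g_i\in F_{i-1}$.
- $G^Tf_i-g_i'\in V_i$.
- $v_i$ lies in the span of $g_i''$, the earlier $v_j$, and the vectors $K^Tf_j$ from earlier rounds.

The last property holds because the component of $v_i$ orthogonal to the exposed image of $O$ has a uniformly random direction. The vectors are independent because each has the stated law conditionally on everything exposed before it.

Define

$$y_i=g_i+\mu UU^Tv_i,\qquad y_i'=g_i'+\mu UU^Tf_i,\qquad E_i=\operatorname{span}(g_1'',\dots,g_p'',y_1',\dots,y_i').$$

Induction gives $F_i=\operatorname{span}(y_1,\dots,y_i)$. It also gives $V_j\subseteq E_i$ whenever all codes from rounds before that of $z_j$ have index at most $i$. In particular, $V_{i+1}\subseteq E_i$.

For $j\le i$, we have $f_i^TGv_j=f_i^Tg_j$. Moreover, $G^Tf_i$ and $g_i'$ have the same component orthogonal to $V_i$. Thus

$$\|P_{F_p}G\|_F^2\le\sum_i(\|g_i\|^2+\|g_i'\|^2),\qquad\text{so}\qquad\mathbb E\|P_{F_p}G\|_F^2\le2p.\tag{3}$$

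**Growth of the overlap.** Let $\Gamma$ be the $N\times3p$ matrix of all the vectors $g_i,g_i',g_i''$. Put $\xi=\|U^T\Gamma\|$ and $\varepsilon=t^{1/4}$. Then $\mathbb E\xi^2\le9t$. For small $t$, the smallest singular value of $(I-UU^T)\Gamma$ is at least $1-\varepsilon$, except with probability $e^{-\sqrt N/8}$.

On this event, the matrices of generators of $F_i$ and $E_i$ also have smallest singular value at least $1-\varepsilon$, because projecting them off $\operatorname{ran}U$ gives column submatrices of $(I-UU^T)\Gamma$. Multiplying their transposes by $Ua$, for any $a\in\mathbb R^p$, gives

$$\|P_{F_i}Ua\|\le\frac{\mu\|P_{V_i}Ua\|+\xi\|a\|}{1-\varepsilon},\qquad
\|P_{E_i}Ua\|\le\frac{\mu\|P_{F_i}Ua\|+\xi\|a\|}{1-\varepsilon}.\tag{4}$$

The exceptional events so far have total probability $o(N^{-1/2})$. Since the retained fraction is at most one, they are negligible in both claimed bounds.

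**Few rounds.** Suppose $t^{1/(2q)}\le\ln\ell/\ell$. Then $q\le\ell$, so $q\varepsilon\to0$. Choose $\mu^{4q}=1/(q^2t)$, for which $\mu\to\infty$. Starting from $F_0=\{0\}$ and applying each inequality in (4) once per round, we get

$$\|P_{F_p}U\|\le(1-\varepsilon)^{-2q}\,\xi\sum_{j=0}^{2q-1}\mu^j\le3\xi\mu^{2q-1}.$$

The expectation of $\operatorname{tr}Q_p$, restricted to the good event, is therefore at most $81pt\mu^{4q-2}=81p/(q^2\mu^2)$. By (2), (3), and Minkowski's inequality, the restricted expected fraction is at most $(\sqrt2+9/q)^2/(\mu-3)^2$. This proves the second claim.

**Any number of rounds.** Choose $\mu^2=\ell$ and $\tau=t\ell^2$. By Markov's inequality, $\xi^2\le\tau$ except with probability $9/\ell^2$. Squaring (4) and using $V_{i+1}\subseteq E_i$, we obtain, for small $t$,

$$Q_{i+1}+\tau I\preceq3\mu^2(U^TP_{E_i}U+\tau I)\preceq9\mu^4(Q_i+\tau I).$$

Since $Q_{i+1}-Q_i$ has rank at most one, $\det(Q_i+\tau I)$ grows by a factor of at most $9\ell^2$ per step. Also, $\ln(1+x/\tau)\ge x\ln(1+1/\tau)$ for $x\in[0,1]$. Hence

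$$\operatorname{tr}Q_p\le\frac{p\ln(9\ell^2)}{\ln(1+1/\tau)}=(2+o(1))\,p\,\frac{\ln\ell}{\ell}.$$

Substituting this and (3) into (2) proves the first claim. □

### An Optimal One-stage Method

The method that meets these limits is a block Krylov iteration (Golub, Luk, and Overton 1981) with block size smaller than $p$. It keeps every vector it computes.

**Algorithm 1** One-stage LDA with at most $p$ regressions, depth $h$

1. Let $b=\lfloor p/h\rfloor$, and draw a standard Gaussian matrix $Z_1\in\mathbb R^{N\times b}$.
2. For $j=1,\dots,h$, solve LS with the codes $Z_j$ to obtain $W_j$, and set $Z_{j+1}=B^TW_j$.
3. **return** $[W_1,\dots,W_h]$

The output need not approximate any leading eigenvector, so we cannot rely on convergence estimates. Instead, we show that a Krylov space with small trace amplifies the leading eigenvectors so strongly that its trace cannot be small. The following lemma quantifies this amplification.

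**Lemma 3.** *Let $\lambda>0$, $0<\delta<1$, and $0\preceq R\preceq(1-\delta)\lambda I$. Let $\mathcal W$ have dimension $r\ge1$, and suppose $\operatorname{tr}R\le\omega\lambda r$ with $0<\omega\le1$. For every integer $\nu\ge1$, there is a nonzero $x$ with $(\lambda I-R)x\in\mathcal W$ and*

$$\operatorname{dist}\big(x,\mathcal K_\nu(R,\mathcal W)\big)\le\delta^{-1}e^{1/\delta}\Big(\frac{\omega}{2\nu}\Big)^{\nu}\|x\|.$$

*Proof.* Write $\mathcal K_j=\mathcal K_j(R,\mathcal W)$. Let $\Omega_j$ be an orthonormal basis of $\mathcal K_j\cap\mathcal K_{j-1}^\perp$. The dimensions of these spaces are nonincreasing. In these bases, $R$ is block tridiagonal, with subdiagonal blocks $C_j=\Omega_{j+1}^TR\Omega_j$. Let $R_j$ be its compression to $\mathcal K_j$.

For $w\in\mathcal W$, put $x=(\lambda I-R)^{-1}w$ and $\hat x=(\lambda I-R_\nu)^{-1}w\in\mathcal K_\nu$. Then

$$(\lambda I-R)(x-\hat x)=\Omega_{\nu+1}Dw,\qquad Dw:=C_\nu\Omega_\nu^T\hat x .$$

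Thus $\|x-\hat x\|\le\|Dw\|/(\delta\lambda)$, while $\|w\|\le\lambda\|x\|$. It suffices to find a unit $w$ with $\|Dw\|\le e^{1/\delta}(\omega/2\nu)^\nu$.

If $\Omega_{\nu+1}$ has fewer than $r$ columns, then $D$ has a nontrivial kernel and we are done. Otherwise all the blocks are $r\times r$, and the complementary minor formula gives

$$|\det D|=\frac{\prod_{j=1}^{\nu}|\det C_j|}{\det(\lambda I-R_\nu)}.$$

Since $\ln(1-u)\ge-u/\delta$ on $[0,1-\delta]$, the denominator is at least $\lambda^{\nu r}e^{-r/\delta}$.

The block Cholesky factor of $R_{\nu+1}$ has diagonal blocks $\alpha_j$ and subdiagonal blocks $\beta_j$ satisfying

$$C_j=\beta_j\alpha_j^T,\qquad\sum_{j=1}^{\nu}(\|\alpha_j\|_F^2+\|\beta_j\|_F^2)\le\operatorname{tr}R.$$

If $R_{\nu+1}$ is singular, add a multiple of $I$ and pass to the limit. The arithmetic–geometric mean inequality, applied to the $2\nu r$ squared singular values of these blocks, bounds the numerator by $(\omega\lambda/2\nu)^{\nu r}$. Finally, the smallest singular value of $D$ is at most $|\det D|^{1/r}$. □

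**Proposition 2.** *For each $\delta\in(0,1/6)$, there is a constant $C_\delta$ with the following property. Let $2\le h\le p$, $0<\kappa\le1$, and*

$$\omega=\min\{1,\ 2\kappa(h-1)t^{1/(2h)}\}.$$

*If $\omega\le\delta^2h/2$, then, on every data set, Algorithm 1 retains at least $(1-6\delta)\omega b/p$ with probability at least $1-C_\delta h\kappa^h-2e^{-N/2}$.*

*Proof.* By the singular value decomposition of $A$, we may take $T=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $AZ_1=\Theta:=T^{1/2}Z$, with $Z$ standard Gaussian. Let $F_j=\mathcal K_j(T,\operatorname{ran}\Theta)$. The criterion of the output is

$$J=\operatorname{tr}(TP_{F_h})=\sum_k\lambda_k\pi_k,\qquad\pi_k=(P_{F_h})_{kk}.$$

Put

$$\Lambda=\|H\|_{(p)}/p,\qquad J_0=(1-\delta)^3(1-3\delta)\,\omega b\Lambda,\qquad\pi=\frac{2\omega}{\delta h}\le\delta .$$

Since $J_0\ge(1-6\delta)\omega b\Lambda$, it suffices to bound $\Pr(J<J_0)$.

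**Reduction to one eigenvalue.** The indices $I=\{k:\lambda_k\ge(1-\delta)\Lambda\}$ satisfy

$$\sum_{k\in I}\lambda_k\ge\delta p\Lambda\ge2J_0/\pi.$$

When $J<J_0$, the indices in $I$ with $\pi_k<\pi$ must therefore carry at least half of this sum. Taking expectations gives

$$\Pr(J<J_0)\le2\max_{k\in I}\Pr(J<J_0,\ \pi_k<\pi).\tag{5}$$

**Deleting one coordinate.** Fix $k\in I$, and put $\lambda=\lambda_k$. Use primes for objects with coordinate $k$ deleted, and let $J'=\operatorname{tr}(T'P_{F_h'})$. The $k$-th row $g^T$ of $Z$ is independent of all primed objects. Define

$$\mathcal S=\{x\in F_h':(\lambda I-T')x\perp F_{h-1}'\},\qquad\Psi x=\Theta'^Tx/\sqrt\lambda\quad(x\in\mathcal S).$$

Suppose $J<J_0$ and $\pi_k<\pi$. Let $\Phi$ be an orthonormal basis of $F_h$, with $k$-th row $\phi^T$. Then $\Phi'^T\Phi'=I-\phi\phi^T\succeq(1-\delta)I$. It follows that

$$J'\le\frac{J}{1-\delta}\le(1-\delta)(1-3\delta)\,\omega b\lambda.\tag{6}$$

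The vector $x=\Phi'(\Phi'^T\Phi')^{-1}\phi$ satisfies $x^Tf'=f_k$ for every $f\in F_h$. Apply this identity to the columns of $\Theta$, and to $f$ and $Tf$ for $f\in F_{h-1}$. We obtain

$$x\in\mathcal S,\qquad\Psi x=g,\qquad\|x\|^2=\frac{\pi_k}{1-\pi_k}\le2\pi.\tag{7}$$

**The map $\Psi$ has many small singular values.** Let $\nu=h-1$ and

$$\eta^2=9\delta^{-3}e^{2/\delta}N\omega(\omega/2\nu)^{2\nu}.$$

Suppose that $J'$ obeys the final bound in (6) and that $\|Z'\|^2\le9N$. We claim that $\Psi$ has at most $(1-\delta)b$ singular values greater than $\eta$.

Otherwise, $\|\Psi x\|>\eta\|x\|$ for all nonzero $x$ in a subspace of $\mathcal S$ of dimension greater than $(1-\delta)b$. Let $R$ be the compression of $T'$ to $F_h'$. Suppose that $R$ has $k_0$ eigenvalues above $(1-\delta)\lambda$. Within that subspace, impose orthogonality to the corresponding $k_0$ eigenvectors and to the first $\lfloor\delta b\rfloor$ left singular vectors of $\Theta'$. The remaining subspace $\mathcal S_1$ has dimension

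$$r>(1-2\delta)b-k_0.$$

By (6), $k_0\le(1-3\delta)b$, so $r\ge1$. The other eigenvalues of $R$ have sum at most

$$(1-\delta)\lambda\big((1-3\delta)\omega b-k_0\big)\le\omega\lambda r .$$

We can therefore apply Lemma 3 on the span of their eigenvectors, with $\mathcal W=(\lambda I-R)\mathcal S_1$.

By the definition of $\mathcal S$, we have $\mathcal W\perp F_{h-1}'$. Since $RF_j'\subseteq F_{j+1}'$ for $j<h$, it follows that $\mathcal K_\nu(R,\mathcal W)\perp F_1'$. Lemma 3 thus gives a nonzero $x\in\mathcal S_1$ with

$$\|P_{F_1'}x\|\le\delta^{-1}e^{1/\delta}(\omega/2\nu)^\nu\|x\|.$$

Also,

$$\|\Theta'\|_F^2=\|P_{F_1'}T'^{1/2}Z'\|_F^2\le\|Z'\|^2J'\le9N\omega b\lambda.$$

Since $x$ is orthogonal to the first $\lfloor\delta b\rfloor$ left singular vectors of $\Theta'$,

$$\|\Psi x\|^2\le\frac{\|\Theta'\|_F^2}{\delta b\lambda}\|P_{F_1'}x\|^2\le\eta^2\|x\|^2.$$

This contradiction proves the claim.

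**Conclusion.** Under the hypotheses of the claim, there is a subspace $\mathcal D\subseteq\mathbb R^b$ of dimension $\lceil\delta b\rceil$, determined by $Z'$, such that $\|P_{\mathcal D}\Psi x\|\le\eta\|x\|$ for all $x\in\mathcal S$. Then (7) forces $\|P_{\mathcal D}g\|^2\le2\pi\eta^2$.

The vector $g$ is standard Gaussian and independent of $Z'$, and $\Pr(\|Z'\|^2>9N)\le e^{-N/2}$. Hence

$$\Pr(J<J_0,\ \pi_k<\pi)\le e^{-N/2}+\sqrt{\frac{2e\pi\eta^2}{\delta b}},$$

where $\pi$ is the threshold defined above. Using $hb\ge p/2$ and $\omega/2\nu\le\kappa t^{1/(2h)}$, the quantity under the square root is at most a constant depending on $\delta$ times

$$t^{-1}\omega^2(\omega/2\nu)^{2\nu}=4\nu^2t^{-1}(\omega/2\nu)^{2h}\le4h^2\kappa^{2h}.$$

Together with (5), this proves the proposition. □

We can now match the two sides.

**Theorem 3.** *Let $1\le q\le p$, $t=p/N$, $\ell=\ln(1/t)$, and*

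$$\varphi=2\min\{t^{1/(2q)},\ \ln\ell/\ell\}.$$

*There are absolute constants $C,t_0>0$ such that, whenever $t\le t_0$,*

$$\varphi/C\le\rho(N,p,p,q)\le C\varphi.$$

*Along any sequence with $t\to0$, we have $\rho(N,p,p,q)=(1+o(1))\varphi$ if either $q=1$, or both $q\to\infty$ and $p/\min\{q,\ell/\ln\ell\}\to\infty$.*

*Proof.* Theorem 1 settles $q=1$, and Proposition 1 gives the other upper bounds. For $q\ge2$, run Algorithm 1 with

$$h=\min\{q,h_0\},\qquad h_0=\Big\lceil\frac{\ell}{2\ln(\ell/\ln\ell)}\Big\rceil .$$

Both $1/h_0$ and $2t^{1/(2h_0)}$ equal $(2+o(1))\ln\ell/\ell$. Consequently,

$$\min\{1/h,\ 2t^{1/(2h)}\}=(1+o(1))\varphi.$$

In particular, $\omega/h\to0$ uniformly, so Proposition 2 applies for every fixed $\delta$ once $t$ is small.

For the constant-factor bound, take $\delta=1/12$. Choose a fixed $\kappa$ so small that $C_\delta h\kappa^h\le1/4$ for all $h\ge2$. Since $hb\ge p/2$, the expected fraction is at least a constant times $\varphi$.

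Under the final assumptions of the theorem, $h\to\infty$ and $hb/p\to1$. Take $\kappa=1-\delta$. The failure probability tends to zero, and the retained fraction is at least $(1-7\delta-o(1))\varphi$. Letting $\delta\to0$ completes the proof. □

## Computational Complexity Analysis

Algorithm 1 solves $h$ LS problems with $\lfloor p/h\rfloor$ responses each. Given $B$, forming the codes takes $O(cdp)$ further operations. Table 2 compares the guarantees.

Table 2: Worst-case retained fraction as $t=p/N\to0$. The last two rows give orders of magnitude, and Theorem 3 states when their leading constant is 2.

| Method | Regressions | Fraction |
|---|---|---|
| Two-stage method of Lee and Kim | $N$ | $1$ |
| Best $p$ columns, orthonormal codes | $N$ | $(2+o(1))\sqrt t$ |
| Any deterministic procedure | fewer than $N$ | $0$ |
| Optimal one-round procedure | $p$ | $(2+o(1))\sqrt t$ |
| Optimal, $q\le\min\{p,h_0\}$ rounds | $p$ | $\Theta(t^{1/(2q)})$ |
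| Optimal, $h_0\le q\le p$ rounds | $p$ | $\Theta(\ln\ell/\ell)$ |

These results count exact regressions, which is the relevant measure when each response needs its own solve. They are not running-time lower bounds for methods that factor $S$ or otherwise inspect the data.

## Conclusion

We have quantified how the equivalence of LDA and LS degrades below centered rank $c-1$. For responses fixed in advance, retaining a constant fraction of the Fisher criterion requires a constant fraction of all the regressions. With only $p$ regressions and small $p/N$, adaptivity raises the guarantee from order $\sqrt{p/N}$ to at most order $\ln\ell/\ell$, and a narrow block Krylov method attains the optimal order for every number of rounds. We have not determined the leading constant for fixed $q\ge2$, or in general when $p$ is comparable to the depth $h$.
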